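# Enforcing the γ-Constraint with the Triangle Inequality: Lower Bounds and Algorithms for Random Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The γ-constraint of Davidson and Ravi lets a clustering algorithm skip any distance that the triangle inequality shows to exceed γ. We study how far this saving can be pushed. The input is $n$ independent points in the unit cube or flat torus of fixed dimension $d\ge2$, with density bounded above and below. For fixed $\gamma\le1/4$, the task is to identify all pairs more than γ apart by calling a distance oracle. Every algorithm that is correct on all metrics, even with bounded error, needs $\Omega(n^{2-2d/(d^2+1)})$ calls in expectation. Algorithms that combine at most $h$ known distances in one inference need polynomially more, and we give an exponent for each fixed $h$. On the torus, all these bounds are attained up to constant factors. For $d=2$ the exponents are $4/3,\ 5/4,\ 16/13,\dots$, with limit $6/5$. We also show that row-by-row pruning evaluates $\Theta(n^{2-1/d})$ distances exceeding γ in expectation, while on the torus the optimum is $\Theta(n^{2-2/d})$.

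## 1 Introduction and motivation

Background knowledge can make clustering cheaper as well as more accurate. A user may know, for example, that clusters more than γ apart should never be joined. Davidson and Ravi [4] call this the **γ-constraint**. They observe that if two known distances $|px|$ and $|py|$ differ by more than γ, then $|xy|$ need not be computed. Their function IntelligentDistance applies this test row by row, and evaluates only $n-1$ distances in the best case. For the average case they bound the saving by estimating how many distances exceed γ. This leaves open how many of those distances the triangle inequality can actually eliminate.

Call a pair **far** if its distance exceeds γ, and **near** otherwise. This paper studies the cost of identifying all far pairs, which IntelligentDistance does at the bottom level of the dendrogram. Under complete linkage, this task amounts to translating the γ-constraint into the equivalent cannot-link constraints.

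We use two measures. The **total cost** is the number of distances evaluated. The **waste** is the number of far pairs evaluated, which is the relevant measure when the near distances are wanted anyway. The **depth** of an algorithm is the number of known distances it may combine in one inference, so the test above has depth 2. Table 1 summarizes the results.

| Measure | Algorithms | Exponent of $n$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| Total | Depth 2 | $2-2/(d+1)$ | 4/3 | 3/2 |
| Total | Depth 3 | $2-(2d-1)/d^2$ | 5/4 | 13/9 |
| Total | Depth 4 | see equation (1) | 16/13 | 10/7 |
| Total | All, bounded error allowed | $2-2d/(d^2+1)$ | 6/5 | 7/5 |
| Waste | Row-by-row rule | $2-1/d$ | 3/2 | 5/3 |
| Waste | Depth 2 | $2-2/(d+1)$ | 4/3 | 3/2 |
| Waste | All, bounded error allowed | $2-2/d$ | 1 | 4/3 |

*Table 1: Expected costs on random points, for algorithms that are correct on every metric. All lower bounds hold in both the cube and the torus. Matching upper bounds are proved on the torus, and for the row-by-row rule also in the cube.*

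Section 2 reviews earlier work. Section 3 proves the lower bounds on total cost, and Section 4 gives the algorithms that match them. Section 5 treats waste.

Throughout, $d\ge2$ and $0<\gamma\le1/4$ are fixed, and $a=(d-1)/2$. The space $X$ is the Euclidean cube $[0,1]^d$ or the flat torus $\mathbb R^d/\mathbb Z^d$, with distance $|xy|$. The points of $S=\{x_1,\dots,x_n\}$ are independent, with a common density bounded between two positive constants. The **margin** of a pair is $\big||xy|-\gamma\big|$. We assume that $n$ is large. The positive constants $c,C$, and those in asymptotic notation, may depend on $d$, γ, the density bounds and any fixed finite depth.

## 2 Previous work and contributions of this paper

Elkan [5] and Nanni [13] use the triangle inequality to speed up clustering. In similarity search, the depth-2 test underlies AESA [17] and other pivot methods. Shasha and Wang [15] derive bounds from paths of any length in the graph of known distances. Augustine et al. [1] apply such bounds to proximity problems, and Biswas et al. [3] study how to compute them efficiently. Hetland [8] relates optimal pivoting for a single query to dominating sets.

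Faragó, Linder and Lugosi [7] prove a constant expected cost for a nearest-neighbor query after preprocessing, under conditions on the space and the distribution. Kerber and Nigmetov [10] study approximate problems with expensive distances. Volnyansky and Pestov [18] prove lower bounds for pivot indexes as the dimension grows. Höckendorff et al. [9] give worst-case query lower bounds for spanning trees in doubling metrics. The exponent $4/3$ is familiar from Hopcroft's problem [6], in a different model.

To our knowledge, no superlinear lower bound was known for our task on random points in fixed dimension, nor any polynomial separation between successive depths. These bounds and the matching algorithms are the contributions of this paper.

Several ingredients are borrowed. The geometric starting point is that most edges of a nearly shortest path are nearly parallel to it. Bhore and Tóth [2], building on Le and Solomon [11], use this fact to prove spanner lower bounds for specially designed point sets. We apply it to random points, at a sequence of scales that depends on the depth. Lemma 3.1 is the known tightness of path bounds [15], and the treatment of bounded error is Nisan's block sensitivity argument [14]. Our algorithm uses a pivot filter as in [7, 12] and nested samples as in [16].

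## 3 Limits to pruning with the γ-constraint

### 3.1 Overview

The difficult pairs are those of very small margin. A path that proves such a pair far must be almost straight. We show that it therefore contains an edge whose position and direction nearly identify the pair. At the right margin, a constant fraction of these pairs need essentially different edges.

### 3.2 The expansion problem: definitions and terminology

**Definition 3.1** *Expansion of the γ-constraint*

**Instance:** A set of $n$ items, an oracle for a metric on them, and a number γ.

**Question:** Which pairs are far?

An algorithm is **reliable** if, on every metric, it answers correctly with probability at least $2/3$. Correctness on every metric expresses that the algorithm relies only on the triangle inequality. If the metric were promised to be Euclidean of dimension $d$, then $O(n)$ distances would determine all the others. We count oracle calls and no other computation.

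A path from $x$ to $y$ with edge lengths $\ell_1,\dots,\ell_k$ **settles** the pair $\{x,y\}$ if

$$\sum_j\ell_j\le\gamma\qquad\text{or}\qquad 2\max_j\ell_j-\sum_j\ell_j>\gamma .$$

The first condition proves the pair near, and the second proves it far. An evaluated pair settles itself. An algorithm has **depth $h$** if, when it stops, every pair is settled by a path of at most $h$ evaluated pairs.

**Lemma 3.1** *Let $G$ be a graph on $S$ in which no path settles the far pair $\{x,y\}$. Then some metric on $S$ agrees with the true one on the edges of $G$ and gives $\{x,y\}$ distance γ.*

**Proof:** Add the edge $xy$ with length γ. Every path from $x$ to $y$ in $G$ has $\sum\ell_j>\gamma$ and $2\max\ell_j-\sum\ell_j\le\gamma$. Hence no cycle has an edge longer than the sum of its other edges. Connect the components by bridges of length 1. The shortest-path metric of the resulting graph preserves every edge length. ■

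**Example:** The worst case is quadratic already in the plane. Let $n$ be even, let $\varepsilon=\gamma/n^2$, and take the points $(0,i\varepsilon)$ and $(\gamma,(i+\frac12)\varepsilon)$ for $1\le i\le n/2$. All distances lie in $[\varepsilon,\gamma+\varepsilon]$, so no path with two or more edges settles a far pair. There are $n^2/4$ far pairs. ■

### 3.3 Lower bounds for random points

For $h\in\{2,3,\dots,\infty\}$ put

$$q=\frac{d+1}{d-1},\quad \lambda=\frac{q^{\lfloor h/2\rfloor}+q^{\lceil h/2\rceil}}2,\quad \mu=d-\frac{d+1}{\lambda},\quad \beta_h=\frac{2\mu}{d\mu+1},\tag{1}$$

with $1/\lambda=0$ when $h=\infty$. Then $1\le\mu\le d$, and $\beta_h$ increases strictly from $\beta_2=2/(d+1)$ to $\beta_\infty=2d/(d^2+1)<1$.

**Theorem 3.1** *Let $X$ be the cube or the torus.*

*(a) Fix $h\in\{2,3,\dots,\infty\}$. The smallest graph that settles every far pair of $S$ by a path of at most $h$ edges has $\Omega(n^{2-\beta_h})$ edges in expectation. This holds even if the graph may use arbitrary extra points of $X$ as vertices.*

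*(b) Every reliable algorithm has expected total cost $\Omega(n^{2-2d/(d^2+1)})$.*

The graph in (a) is chosen with full knowledge of $S$. Thus no choice of pivots or of evaluation order avoids the bound.

The proof uses the parameters

$$\rho=n^{-2/(d\mu+1)},\qquad t=\rho^\mu=n^{-\beta_h},\qquad r_i=\rho^{\,1-q^i/\lambda}\quad(i\ge0),$$

and the functions

$$N(r)=\frac1{r^{a+1}t^a},\qquad K(r)=(r/t)^a .$$

We have $t\le\rho\le r_0\le r_1\le\cdots$. From $n^2t^d\rho=1$, $r_0^{d+1}=t\rho$ and $aq=a+1$ we obtain

$$N(r_0)=n,\qquad N(r_i)K(r_{i+1})=\frac1{\rho t^{2a}}=n^2t,\qquad K(r_1)=nt.\tag{2}$$

For finite $h$ let $I=\lfloor(h-1)/2\rfloor$ and $J=\lfloor h/2\rfloor$. Then

$$I+J+1=h,\qquad r_{I+1}r_J=1,\qquad r_J\le1.\tag{3}$$

For $h=\infty$ all the $r_i$ equal ρ, and we set $I=0$.

### 3.4 The shape of a settling path

The definitions in this subsection, and Lemmas 3.2 and 3.4, apply to any small $t>0$.

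Call $\{x,y\}$ **critical** if $\gamma<|xy|\le\gamma+t$. This has probability $\Theta(t)$. We use the following volume estimate.

> **(V)** Given $x$, the points $y$ for which $\{x,y\}$ is critical, and whose direction from $x$ is within θ of a given unit vector, occupy volume $O(t\theta^{2a})$.

A **lift** of an edge from $z$ to $z'$ is a vector $A\in\mathbb R^d$ with $\|A\|\le\sqrt d$ and $z+A=z'$ in $X$. An edge has one lift in the cube and $O(1)$ lifts in the torus. A shortest lift has length $|zz'|$. Write $\hat A=A/\|A\|$. For a critical pair, $e$ denotes the direction of the shortest lift from $y$ to $x$.

Suppose a path settles a critical pair $\{x,y\}$. Deleting its longest edge $uv$ leaves two possibly empty **arms**, from $x$ to $u$ and from $y$ to $v$. Their lengths $s,s'$ satisfy $s+s'<|uv|-\gamma$. In particular, $\{u,v\}$ is far and $s+s'\le\sqrt d$.

**Lemma 3.2**

*(a) Let $A_1,A_2,\dots$ be shortest lifts of the edges of the arm at $x$, directed away from $x$. Then $\sum_j\|A_j\|\,\|\hat A_j-e\|^2\le Ct$. A vertex reached after length σ along this arm lies within $\sqrt{Ct\sigma}$ of $x+\sigma e$. The same holds at $y$, with $-e$ in place of $e$.*

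*(b) The edge from $v$ to $u$ has a lift whose direction is within $O(\sqrt{t(s+s')})$ of $e$.*

**Proof:** Walk from $v$ to $y$ along one arm, step directly to $x$, and follow the other arm to $u$. This walk has length $L=s+s'+|xy|<|uv|+t$. The shortest lifts $A$ of its steps sum to a lift $W$ of the edge from $v$ to $u$, and $\|W\|\ge|uv|$. Therefore

$$\sum_A\|A\|\,\|\hat A-\hat W\|^2=2(L-\|W\|)<2t.$$

The step from $y$ to $x$ gives $\|e-\hat W\|^2<2t/\gamma$. It follows that

$$\sum_A\|A\|\,\|\hat A-e\|^2\le4t+4Lt/\gamma\le Ct.$$

By Cauchy–Schwarz, any set of steps of total length σ has sum within $\sqrt{Ct\sigma}$ of $\sigma e$. This proves (a). Applied to both arms together, it gives $\|W-Le\|\le\sqrt{Ct(s+s')}$. Since $L\ge\gamma$, part (b) follows. ■

A **flag** of an edge is a pair $(z,\omega)$, where $z$ is an end of the edge and ω is a unit vector parallel to one of its lifts, with either sign. Each edge has $O(1)$ flags. Fix a sufficiently large constant $C_1$. A flag is **$(r,r')$-aligned at $x$** with a critical pair $\{x,y\}$ if

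$$z=x+\sigma e+w,\quad 0\le\sigma\le C_1r,\quad \|w\|\le C_1\sqrt{tr},\quad \|\omega-e\|\le C_1\sqrt{t/r'}.$$

Alignment at $y$ is defined with $y$ and $-e$. We call $(r,r')$ the **type** of the alignment.

**Lemma 3.3** *Take the parameters of Section 3.3. Every path of at most $h$ edges that settles a critical pair contains an edge with an $(r_i,r_{i+1})$-aligned flag, for some $0\le i\le I$. If $h=2$, this edge can be taken to be far.*

**Proof:** Let $h$ be finite. By symmetry, assume that the arms at $x$ and $y$ have $k\le k'$ edges respectively. Then $k\le I$. Call an arm *tame* if, for every $j$, its $j$th edge has length at most $r_j$.

Suppose an arm with at most $I$ edges is not tame, and let edge $i+1$ be the first violation. This edge starts after length at most $hr_i$ along the arm, and is longer than $r_{i+1}$. By Lemma 3.2(a), it has an $(r_i,r_{i+1})$-aligned flag.

We may therefore assume that every arm with at most $I$ edges is tame. In particular $s\le hr_k$. There are two cases.

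- If $k<J$, then $r_{k+1}\le1$. By Lemma 3.2(b), $uv$ has a lift with direction within $O(\sqrt t)=O(\sqrt{t/r_{k+1}})$ of $e$.
- If $k\ge J$, then $k=k'=I=J$. Both arms are tame, so $s+s'\le2hr_J$. By Lemma 3.2(b) and (3), $uv$ has a lift with direction within $O(\sqrt{tr_J})=O(\sqrt{t/r_{k+1}})$ of $e$.

In both cases, Lemma 3.2(a) shows that the corresponding flag at $u$ is $(r_k,r_{k+1})$-aligned. If $h=2$, then $k=0<J$ and the edge obtained is the far edge $uv$.

Now let $h=\infty$. If $s\le\rho$, Lemma 3.2 shows that a flag of $uv$ at $u$ is $(\rho,\rho)$-aligned. Otherwise take the shortest initial run of edges in the arm at $x$ whose length exceeds ρ. Each of these edges starts after length at most ρ. By averaging in Lemma 3.2(a), one of them has $\|\hat A-e\|^2\le Ct/\rho$. That edge has a $(\rho,\rho)$-aligned flag. ■

### 3.5 Counting the critical pairs that one edge can serve

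**Lemma 3.4** *Let $t\to0$. Consider a bounded number of types $(r,r')$, each satisfying*

$$t\le r\le r',\qquad N(r)K(r')\ge n^2t,\qquad K(r')\ge nt.$$

*There is a family $F$ of critical pairs of $S$, with $\mathbb E|F|=\Omega(n^2t)$, such that any edge between points of $X$ has an aligned flag of these types for only $O(1)$ members of $F$.*

**Proof:** A *candidate* is a critical pair $(x,y)$ with $x$ among the first $\lfloor n/2\rfloor$ points and $y$ among the rest. Their number $Z$ has mean $\Theta(n^2t)$. Two candidates *clash* if some flag is aligned with both, with the same type and at the same end.

Suppose $(x,y)$ and $(x',y')$ clash at their first ends, with type $(r,r')$. The other end is symmetric. Put $\theta=\sqrt{t/r'}$. Their directions satisfy $\|e-e'\|=O(\theta)$. Since $r\theta\le\sqrt{tr}$, we also have

$$x'=x+\sigma e+w,\qquad |\sigma|=O(r),\qquad\|w\|=O(\sqrt{tr}).$$

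As $t\le r$, this confines $x'$ to a set of volume $O(r(tr)^a)=O(1/N(r))$.

Condition on $(x,y)$. By (V), a given disjoint pair of points forms a clashing candidate with probability

$$O\!\left(\frac1{N(r)}\cdot\frac{t}{K(r')}\right)=O(n^{-2}).$$

A given pair sharing one point with $(x,y)$ does so with probability $O(t/K(r'))=O(1/n)$. There are $O(n^2)$ pairs of the first kind and $O(n)$ of the second. Hence the number $Y$ of clashes has mean $O(\mathbb EZ)$.

Let $F$ be a largest clash-free family. Keeping each candidate with probability ξ and then deleting one member of each surviving clash shows that $|F|\ge\xi Z-\xi^2Y$. A small constant ξ gives $\mathbb E|F|=\Omega(n^2t)$. Each combination of a flag, a type and an end serves at most one member of $F$. An edge has $O(1)$ such combinations. ■

**Proof of Theorem 3.1:** By (2), Lemma 3.4 applies to the types $(r_i,r_{i+1})$, $0\le i\le I$. By Lemma 3.3, a graph as in (a) contains an edge with an aligned flag for each member of $F$. It therefore has $\Omega(|F|)$ edges. Since $n^2t=n^{2-\beta_h}$, this proves (a).

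For (b), take $h=\infty$ and fix $S$. For $\varphi\in F$, let $B_\varphi$ consist of the pairs of $S$ that have a $(\rho,\rho)$-aligned flag for φ. No path avoiding $B_\varphi$ settles φ. By Lemma 3.1, some metric differs from the true one only on $B_\varphi$ and makes φ near.

A reliable algorithm declares φ far with probability at least $2/3$ on the true metric, and at most $1/3$ on the altered one. With the same random bits, the two runs coincide until a pair of $B_\varphi$ is evaluated. So the true run evaluates such a pair with probability at least $1/3$. Every pair belongs to $O(1)$ sets $B_\varphi$. Summing over $F$ and averaging over $S$ proves (b). ■

## 4 Extending the pivot method to meet the lower bounds

### 4.1 Overview

The case of two tame arms in Lemma 3.3 suggests an algorithm. Both ends of a pair are routed through successively sparser sets of hubs, using successively longer edges, and one long edge joins the last two hubs. We work on the torus, where there is always room to continue beyond the ends of a pair.

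**Theorem 4.1** *Let $X$ be the torus. For every fixed finite $h\ge2$, a deterministic algorithm of depth $h$ has expected total cost $O(n^{2-\beta_h})$. A deterministic algorithm of depth $O(\log\log n)$ has expected total cost $O(n^{2-2d/(d^2+1)})$. These algorithms are correct on every metric.*

### 4.2 The algorithm

For finite $h$, keep the parameters of Section 3.3. For $h=\infty$, keep ρ, $t$ and $r_0=\rho$, but replace the other scales as follows. Let $\kappa=1+1/d$, and let $I=J$ be the largest integer with $\rho^{-\kappa^{1-J}}\ge4^d$. Put

$$u_i=\rho^{-\kappa^{i-J}},\qquad r_i=\rho u_i\qquad(1\le i\le J).$$

Then $J=O(\log\log n)$, $r_J=1$, $4^d\le u_1<4^{d+1}$, and $u_{i+1}=u_i^\kappa\ge4u_i$.

In both cases $r_i\ge4r_{i-1}$ for $1\le i\le J$, and $K(r_1)\ge nt$. Define

$$g=\gamma/100,\quad \eta=gr_J,\quad m=\lceil nt\rceil,\quad n_i=\lfloor4^{ia}N(r_i)\rfloor\quad(0\le i\le J).$$

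Then $n_0=n$ and $\lfloor t^{-a}\rfloor\le n_i\le n$. Let $H_i$ consist of the first $n_i$ points of $S$.

> **CascadeDistance**
>
> **Input:** The items $S$, a distance oracle, and γ.
>
> **Output:** The far pairs.
>
> 1. Call the first $m$ points *pivots*, and evaluate all distances to them. Let $D(x,y)=\max_p\big||xp|-|yp|\big|$, where $p$ ranges over the pivots.
> 2. For $i=1,\dots,J$, evaluate each pair in $H_{i-1}\times H_i$ with $D\le r_i$.
> 3. Evaluate each pair in $H_I\times H_J$ with $|D-\gamma|\le10\eta$.
> 4. Evaluate each pair that is not settled by a path of at most $I+J+1$ edges from Steps 1–3. Return the pairs settled as far.

*Figure 1: Expanding the γ-constraint with depth $I+J+1$.*

Step 4 guarantees correctness on every metric.

### 4.3 Average-case analysis

We need two lemmas, whose proofs are in the Appendix.

**Lemma 4.1** *With probability $1-O(n^{-2})$, the following hold for all pairs of $S$.*

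*(a) $\max(|xy|/2,\ |xy|-2g)\le D(x,y)\le|xy|$.*

*(b) If the margin is at most $20g$, then $D(x,y)\ge|xy|-\eta$.*

*(c) If the margin exceeds η, the pair is settled by a path of at most two edges from Step 1.*

A **cascade** for $(x,y)$ is a path $x=z_0,z_1,\dots,z_I,z'_J,\dots,z'_1,z'_0=y$ with $z_i,z'_i\in H_i$, $|xz_i|\le3gr_i$ and $|yz'_i|\le3gr_i$.

**Lemma 4.2** *Let $0\le I\le J$ and $1\le J=O(\log\log n)$. Suppose that $t\ge1/n$, $K(r_1)\ge n^c$, $r_J\le1$, and $r_i\ge4r_{i-1}$ for $2\le i\le J$. Let $H_0=S$, and define $g,\eta,H_1,\dots,H_J$ as above, assuming $n_i\le n$. Then the probability that a given pair has margin at most η and is settled by no cascade is $O(t)$.*

**Proof of Theorem 4.1:** Write $M=n^2t$. Failure of the event in Lemma 4.1 contributes $O(1)$ to the expected cost, so we count evaluations on that event. Step 1 costs $O(M)$.

By part (a) of the lemma, round $i$ of Step 2 evaluates only pairs at distance at most $2r_i$. A pair evaluated in Step 3 has margin at most $12g$ by (a), and hence at most $11\eta$ by (b). The expected cost of these two steps is therefore

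$$O\Big(\sum_{i=1}^Jn_{i-1}n_ir_i^d+n_In_Jr_J\Big).\tag{4}$$

Since $N(r)r^d=K(r)$, the $i$th summand is at most $16^{ia}N(r_{i-1})K(r_i)$.

For finite $h$, each summand is $O(M)$ by (2). So is the last term, because $N(r_J)r_J=K(1/r_J)=K(r_{I+1})$.

For $h=\infty$ we have $N(\rho)K(\rho)=M$. The first summand is $O(M)$ because $u_1$ is bounded. For $i\ge2$, the $i$th summand is at most

$$16^{ia}Mu_{i-1}^{a\kappa-a-1}\le16^{ia}Mu_{i-1}^{-1/2}.$$

These bounds sum to $O(M)$, since $u_{i-1}\ge4^{d\kappa^{i-2}}$. The last term of (4) is at most $16^{Ja}t^{-2a}=16^{Ja}\rho M=o(M)$.

It remains to bound Step 4. By Lemma 4.1(c), only pairs of margin at most η matter. Consider a cascade for such a pair. Its edges between $H_{i-1}$ and $H_i$ have length at most $6gr_i\le r_i$, so Step 2 evaluates them. Its middle edge $z_Iz'_J$ has margin at most $7\eta$, so Step 3 evaluates it, by Lemma 4.1(b). Thus Step 4 evaluates the pair only if no cascade settles it. By Lemma 4.2, the expected number of such pairs is $O(M)$. ■

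## 5 Using the γ-constraint when near distances are required

IntelligentDistance returns the exact distance of every near pair, so only its waste can be reduced. We first find the least possible waste, and then compare it with that of row-by-row pruning.

### 5.1 The least possible waste

**Theorem 5.1** *In the cube and the torus, the expected waste is $\Omega(n^{2-2/(d+1)})$ for every algorithm of depth 2, and $\Omega(n^{2-2/d})$ for every reliable algorithm. On the torus, these bounds are attained by algorithms of depth 2 and 3 respectively that evaluate every near pair.*

**Proof:** For $h=2$, the edges supplied by Lemma 3.3 are far. Hence the proof of Theorem 3.1(a) also bounds the waste. For the matching upper bound, run CascadeDistance with $h=2$ and then evaluate the remaining near pairs.

For the second lower bound, take $t=n^{-2/d}$ and the single type $(1,1)$. Then $N(1)K(1)=n^2t$ and $K(1)=n^{1-1/d}\ge nt$, so Lemma 3.4 applies. By Lemma 3.2, the longest edge of any path settling a critical pair is far and has a $(1,1)$-aligned flag. Repeat the proof of Theorem 3.1(b), letting $B_\varphi$ consist of the *far* pairs with such a flag. This gives expected waste $\Omega(n^2t)$.

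For the matching algorithm, keep this $t$ and take $I=J=1$ and $r_1=1$. Then $\eta=g$ and $|H_1|=O(n^{1-1/d})$. Proceed as follows.

1. While some point is more than $g/2$ from all current pivots, make it a pivot and evaluate all its distances.
2. Evaluate every pair that a pivot settles as near, and every pair within $H_1$.
3. Evaluate every pair not yet settled as far by a path of at most three edges.

By packing, the first step chooses $O(1)$ pivots, and they settle every pair of margin greater than $g$. After the second step, every edge of every cascade has been evaluated. By Lemma 4.2, the expected waste is $O(n+|H_1|^2+n^2t)=O(n^{2-2/d})$. ■

### 5.2 Average-case analysis of row-by-row pruning

We analyze the following form of IntelligentDistance [4, Figure 8]. It keeps the bounds from all earlier rows, and derives bounds only from true distances.

> **Row-by-row rule.** Process the pairs $(i,j)$, $i<j$, in lexicographic order. Skip $(i,j)$ if, for some $p<i$, both $(p,i)$ and $(p,j)$ were evaluated and their distances differ by more than γ. Otherwise evaluate it.

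**Theorem 5.2** *In the cube and the torus, the row-by-row rule has expected waste $\Theta(n^{2-1/d})$.*

**Proof:** Let $R_0=n^{-1/d}$, and let $R$ range over the numbers $2^kR_0\le\sqrt d$ with $k\in\mathbb Z$. Let $E_R$ be the expected number of evaluated far pairs with margin in $(R,2R]$. Clearly $E_R=O(n^2R)$.

Suppose $(p,j)$ and $(i,j)$ are two such pairs, with $p<i<j$. If $|x_px_i|<\min(R,\gamma)$, then $(p,i)$ is near and so was evaluated. Moreover $|x_px_j|-|x_px_i|>\gamma$, so $(i,j)$ would have been skipped. Hence, for fixed $j$, these earlier partners of $x_j$ are $\min(R,\gamma)$-separated. They lie in a shell of thickness $R$ and bounded radius, so there are $O(R^{-2a})$ of them. Therefore

$$E_R=O\big(\min(n^2R,\ nR^{-2a})\big).\tag{5}$$

The two terms agree at $R_0$. Summing over $R$ gives the upper bound $O(n^2R_0)$.

For the lower bound, put $t=\varepsilon R_0$ for a constant $0<\varepsilon<1$. Suppose the critical pair $\{x_k,x_l\}$ is skipped because of $p<\min(k,l)$, where $|x_px_k|-|x_px_l|>\gamma$. Then $(p,k)$ is an evaluated far pair, with margin in some $(R,2R]$, and $|x_px_l|<2R$. By Lemma 3.2(b), the direction from $x_k$ to $x_l$ is within $O(\sqrt{tR})$ of one of $O(1)$ directions determined by $x_p$ and $x_k$.

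By induction on the rows, whether $(p,k)$ is evaluated depends only on $x_1,\dots,x_p$ and $x_k$. The point $x_l$ is independent of these. By (V) and (5), the expected number of skipped critical pairs is at most

$$Cn\sum_RE_R\,t(tR)^a=O\big(n^2t\,(t/R_0)^a\big)=O(\varepsilon^an^2t).$$

Here the bounds on the terms decrease geometrically on both sides of $R_0$, and the constants do not depend on ε. The expected number of critical pairs is at least $cn^2t$. For a small enough ε, the expected number that are evaluated is therefore $\Omega(n^{2-1/d})$. ■

## 6 Conclusions

For the random inputs studied here, no reliable algorithm comes within a subpolynomial factor of the best case of $n-1$ evaluations. On the torus, the optimal total cost is $\Theta(n^{2-2d/(d^2+1)})$. Each unit increase in depth lowers the exponent, no constant depth reaches the optimum, and depth $O(\log\log n)$ does. When near distances are required anyway, depth 3 is optimal on the torus and wastes a factor $\Theta(n^{1/d})$ less than row-by-row pruning.

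We have not proved the upper bounds of Theorems 4.1 and 5.1 in the cube, where a cascade may run into the boundary. Nor do we treat thresholds that shrink with $n$. Finally, our lower bounds concern identifying all far pairs. They do not apply to an algorithm that builds a dendrogram without doing so.

## Appendix A

The configurations constructed below have diameter less than $1/2$, so their torus distances are Euclidean. We repeatedly use the following fact. An edge that advances by $\ell>0$ along an axis and moves by at most $b$ across it has length between $\ell$ and $\ell+b^2/(2\ell)$.

### Proof of Lemma 4.1

We first check that $mr_J^a\ge n^c$. If $h$ is even or infinite, then $r_J=1$, and the claim follows from $\beta_h<1$. If $h$ is odd, then $r_J=\rho^{1/d}$. Since $\lambda\ge q$, we also have $t/r_1=\rho^{\,d-1-(d-2)q/\lambda}\le\rho$. By (2),

$$mr_J^a\ge(r_1r_J/t)^a\ge\rho^{-a(1-1/d)}\ge n^c.$$

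With probability $1-O(e^{-cm})$, every point of the torus is within $g$ of a pivot. Assume that this holds. A pivot within $g$ of $x$ gives $D(x,y)\ge|xy|-2g$, and settles $\{x,y\}$ if its margin exceeds $2g$. This proves (a) when $|xy|\ge4g$.

If $|xy|<4g$, let $e$ be the direction from $y$ to $x$, and take a pivot $p$ within $g$ of $x+10ge$. The direction ω from $x$ to $p$ has $\langle\omega,e\rangle\ge9/11$. Therefore

$$|py|\ge\langle p-y,\omega\rangle\ge|px|+\tfrac9{11}|xy|,$$

which completes (a).

Now condition on a pair $x,y$ of margin at most $20g$. If either point is a pivot, (b) and (c) are immediate. Otherwise consider two cylinders of radius $\sqrt{g\eta}$ about the line $xy$. Each covers axial distances from $g$ to $2g$ from $x$, one toward $y$ and the other away from $y$.

A pivot $p$ in the first has $|xp|+|py|\le|xy|+\eta$. A pivot in the second has $|py|-|px|\ge|xy|-\eta$. If both cylinders contain pivots, (b) and (c) hold for this pair. Each cylinder has volume $\Omega(r_J^a)$, so it contains no pivot with probability at most $\exp(-cmr_J^a)$. A union bound over the pairs completes the proof. ■

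### Proof of Lemma 4.2

Condition on $x,y$ with margin $0<\tau\le\eta$. Put

$$\sigma_i=gr_i,\qquad\tau'=\min(\tau,\sigma_1),\qquad b_i^2=2^{-i}\sigma_i\tau'/100\qquad(1\le i\le J).$$

The radii $b_i$ increase with $i$, and $b_i\le\sigma_i$.

For $1\le i\le I$, take the cylinder of radius $b_i$ about the line $xy$ that covers axial distances from $\sigma_i$ to $2\sigma_i$ from $x$. Do the same at $y$ for $1\le i\le J$. Place the cylinders between $x$ and $y$ if the pair is near, and beyond $x$ and $y$ if it is far.

Suppose each cylinder contains a point of the corresponding set $H_i$. These points form a cascade. The $i$th edge from either end advances by at least $\sigma_i/2$ along the axis, and moves by at most $2b_i$ across it. Its length therefore exceeds its axial advance by at most

$$4b_i^2/\sigma_i=2^{-i}\tau'/25.$$

The middle edge advances by at least $\gamma-5\eta\ge\sigma_J/2$, so it obeys the same bound with $i=J$.

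If the pair is near, the cascade has length at most $|xy|+3\tau'/25\le\gamma$. If the pair is far, the length of the middle edge minus the lengths of the other edges is at least $|xy|-2\tau'/25>\gamma$. In either case the cascade settles the pair.

A cylinder with index $i$ has volume $\Omega\big(r_i^{a+1}(2^{-i}\tau')^a\big)$. The set $H_i\setminus\{x,y\}$ contains at least $n_i-2\ge4^{ia}N(r_i)/2$ independent points. So the cylinder contains none of them with probability at most $\exp\big(-c(2^i\tau'/t)^a\big)$.

The margin has bounded density on $[0,\eta]$. Take a union bound over the cylinders, and treat $\tau\le\sigma_1$ and $\tau>\sigma_1$ separately. The probability in the lemma is then at most

$$C\sum_{i=1}^J\int_0^\infty e^{-c(2^i\tau/t)^a}\,d\tau+2Je^{-cK(r_1)}.$$

The $i$th integral is $O(2^{-i}t)$. The last term is $o(t)$, since $K(r_1)\ge n^c$ and $t\ge1/n$. The total is $O(t)$. ■

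## References

[1] J. Augustine, S. Shetiya, M. Esfandiari, S. Basu Roy and G. Das, "A Generalized Approach for Reducing Expensive Distance Calls for a Broad Class of Proximity Problems", *Proc. SIGMOD*, 2021.

[2] S. Bhore and C. D. Tóth, "Euclidean Steiner Spanners: Light and Sparse", arXiv:2206.09648, 2022.

[3] S. Biswas, S. Namazi Nia, J. Augustine, S. Shetiya, S. Basu Roy and G. Das, "Lower-Bound Distance Queries under Partial Information", *Proc. VLDB Endowment*, Vol. 19.

[4] I. Davidson and S. S. Ravi, "Using Instance-Level Constraints in Agglomerative Hierarchical Clustering: Theoretical and Empirical Results", *Data Mining and Knowledge Discovery*, Vol. 18, 2009.

[5] C. Elkan, "Using the Triangle Inequality to Accelerate k-Means", *Proc. ICML*, 2003.

[6] J. Erickson, "New Lower Bounds for Hopcroft's Problem", *Discrete & Computational Geometry*, Vol. 16, 1996.

[7] A. Faragó, T. Linder and G. Lugosi, "Fast Nearest-Neighbor Search in Dissimilarity Spaces", *IEEE Trans. Pattern Analysis and Machine Intelligence*, Vol. 15, 1993.

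[8] M. L. Hetland, "Optimal Metric Search Is Equivalent to the Minimum Dominating Set Problem", arXiv:2008.09607, 2020.

[9] J. Höckendorff, F. Hommelsheim, C. Sohler and D. Yue, "Tight Bounds for (1+ε)-Approximation for Minimum Spanning Trees in Doubling Metrics", arXiv:2607.13284, 2026.

[10] M. Kerber and A. Nigmetov, "Metric Spaces with Expensive Distances", arXiv:1901.08805, 2019.

[11] H. Le and S. Solomon, "Truly Optimal Euclidean Spanners", *Proc. FOCS*, 2019.

[12] M. L. Micó, J. Oncina and E. Vidal, "A New Version of the Nearest-Neighbour Approximating and Eliminating Search Algorithm (AESA) with Linear Preprocessing Time and Memory Requirements", *Pattern Recognition Letters*, Vol. 15, 1994.

[13] M. Nanni, "Speeding-up Hierarchical Agglomerative Clustering in Presence of Expensive Metrics", *Proc. PAKDD*, 2005.

[14] N. Nisan, "CREW PRAMs and Decision Trees", *SIAM Journal on Computing*, Vol. 20, 1991.

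[15] D. Shasha and T.-L. Wang, "New Techniques for Best-Match Retrieval", *ACM Trans. Information Systems*, Vol. 8, 1990.

[16] M. Thorup and U. Zwick, "Approximate Distance Oracles", *Journal of the ACM*, Vol. 52, 2005.

[17] E. Vidal Ruiz, "An Algorithm for Finding Nearest Neighbours in (Approximately) Constant Average Time", *Pattern Recognition Letters*, Vol. 4, 1986.

[18] I. Volnyansky and V. Pestov, "Curse of Dimensionality in Pivot-based Indexes", arXiv:0906.0391, 2009.
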